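# Selective or Optimal? Sharp Uniform Rate Exponents for Structure Discovery With Power Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive weights allow the LAND (Linear And Nonlinear Discoverer) to sort covariates into linear, nonlinear, and irrelevant ones while estimating each fixed regression function at the rate $n^{-2/5}$. We ask what rate is possible uniformly over a second-order Sobolev ball. We assume a fixed number of covariates, Gaussian errors, and a design density bounded above and below. Suppose that each nonlinear penalty level is a fixed negative power of a seminorm of the responses. This covers all linear initial estimators and all tuning that does not depend on the responses. We prove that the best uniform rate exponent compatible with selection consistency is then $(3\sqrt{17}-11)/4\approx0.342$, and we attain it up to a logarithmic factor. For the smoothing spline weights of the LAND, the exponent is at most $(9-\sqrt{13})/17\approx0.317$, which is sharp for independent covariates. With smoothing parameters of order $n^{-4/5}$ and the recommended weight powers, the uniform rate is exactly $n^{-2/15}$. For those weights and at least two covariates, even an oracle choice of the two penalty parameters cannot improve on $n^{-2/9}$.

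KEY WORDS: Adaptive weights; Lower bound; Oracle property; Partially linear model; Smoothing splines.

## 1. INTRODUCTION

A partially linear model is only as good as its division of the covariates into linear and nonlinear ones. Zhang, Cheng, and Liu (2011) proposed to learn this division by penalizing the two parts of each additive component separately. Their estimator, the LAND, builds on the COSSO (Lin and Zhang 2006) and on adaptive weighting (Zou 2006; Bach 2008; Storlie et al. 2011). Each penalty is multiplied by a negative power of the size of an initial estimate. They obtained the rate $n^{-2/5}$ at every fixed regression function, and selection consistency for periodic components under a tensor product design. Other methods of structure discovery were developed by Huang, Wei, and Ma (2012), Lian, Liang, and Ruppert (2015), and Lou et al. (2016).

Storlie et al. (2011) call the combination of consistent selection and the optimal nonparametric rate the nonparametric oracle property. However, $n^{-2/5}$ is optimal in the worst case over a smoothness class (Stone 1985), whereas the guarantee for the LAND concerns one function at a time. Uniform guarantees are available for estimators that add an empirical norm penalty to a roughness penalty (Koltchinskii and Yuan 2010; Raskutti, Wainwright, and Yu 2012; Tan and Zhang 2017). It is natural to ask whether better tuning, or a better initial estimator, would give the LAND such a guarantee.

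The closest earlier results are parametric. In linear models, consistent selection rules out the uniform rate $n^{-1/2}$ (Yang 2005; Leeb and Pötscher 2008). Pötscher and Schneider (2009) and Amann and Schneider (2018) found the uniform rate of the adaptive LASSO. That loss affects every consistent selector, but it can be reduced to a factor that grows arbitrarily slowly.

We show that the LAND instead loses a power of $n$, and we determine the power. We consider all penalty levels that are a fixed negative power of a seminorm of the responses, with tuning that does not depend on the responses. Under the conditions of Section 3, the best exponent compatible with selection consistency is $(3\sqrt{17}-11)/4$. For the LAND's own weights, the bound is $(9-\sqrt{13})/17$, and it is sharp when the covariates are independent. A separate bound covers data-driven tuning and nonlinear initial estimators. Thresholded weights avoid the polynomial loss, so it is caused by the power form of the weights. We are not aware of earlier polynomial lower bounds of this kind for adaptively weighted Sobolev penalties.

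Section 2 defines the estimators. Section 3 states the bounds, and Section 4 constructs estimators that attain them. Section 5 discusses what remains open. Proofs are in the Appendixes.

## 2. METHODOLOGY

### 2.1 Model Setup

We observe $y_i=g_0(\mathbf x_i)+\epsilon_i$, $i=1,\dots,n$, with $\mathbf x_i\in[0,1]^d$. Let $W$ be the second-order Sobolev space on $[0,1]$. Put $J(u)=\|u''\|_2$, $k_1(x)=x-\frac12$, and $W_1=\{f\in W:\int f=\int f'=0\}$. The regression function belongs to the space $\mathcal H$ of functions

$$g(\mathbf x)=b+\sum_{j=1}^d g_j(x_j),\qquad g_j=\beta_jk_1+f_j,\qquad f_j\in W_1 .$$

Note that $\beta_j=g_j(1)-g_j(0)$. We write $J(g)^2=\sum_jJ(f_j)^2$ and

$$\mathcal B=\{g\in\mathcal H:\ |b|\le1,\ |\beta_j|\le1,\ J(f_j)\le 1\text{ for all }j\}.$$

The structure of $g_0$ consists of the sets $I_N=\{j:f_{0j}\ne0\}$, $I_L=\{j:f_{0j}=0,\ \beta_{0j}\neq0\}$, and $I_O=\{j:g_{0j}=0\}$. The norm $\|\cdot\|_2$ refers to Lebesgue measure. The empirical inner product is $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$. We identify a function with its vector of values at the design points when convenient.

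### 2.2 Power Weights

Given penalty levels $\kappa_j,\mu_j\in(0,\infty]$, let $\hat g$ be any measurable minimizer over $\mathcal H$ of

$$\|y-g\|_n^2+\operatorname{pen}(g),\qquad \operatorname{pen}(g)=\sum_{j}\kappa_j|\beta_j|+\sum_j\mu_jJ(f_j),\tag{2.1}$$

where $\infty\cdot0=0$. The LAND uses

$$\kappa_j=\lambda_1|\tilde\beta_j|^{-\alpha},\qquad \mu_j=\lambda_2\|\tilde f_j\|_2^{-\gamma},\tag{2.2}$$

with the initial estimator

$$\tilde g=\arg\min_{g\in\mathcal H}\ \{\|y-g\|_n^2+\lambda_0J(g)^2\},\qquad 0<\lambda_0\le 1.\tag{2.3}$$

The power $\gamma>0$ does not depend on $n$.

More generally, we say that (2.1) has *seminorm weights of power $\gamma$* if

$$\mu_j=(c_j+|y|_j)^{-\gamma},\qquad j=1,\dots,d,\tag{2.4}$$

where $c_j\ge0$ and $|\cdot|_j$ is a seminorm on $\mathbb R^n$. Both may depend on $n$ and measurably on the design, but not on the responses. The $\kappa_j$ are unrestricted.

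The LAND with nonrandom $\lambda_0,\lambda_2$ has this form, since $\lambda_2$ can be absorbed into the seminorm. So does any variant that replaces (2.3) by another linear smoother, measures $\tilde f_j$ in another norm, or adds a stabilizing constant to that norm.

## 3. THEORETICAL PROPERTIES

Throughout, $d$ is fixed and the following conditions hold.

(C1) The errors are independent $N(0,1)$ variables, independent of the design.

(C2) The $\mathbf x_i$ are iid, with a density bounded away from zero and infinity on $[0,1]^d$.

An estimator is *selection consistent* if, for each fixed $g_0\in\mathcal H$, it has the same structure as $g_0$ with probability tending to one. It has *uniform rate* $\rho=\rho_n$ if

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{g_0\in\mathcal B}P(\|\hat g-g_0\|_n>M\rho)=0.$$

We call a sequence $\rho$ *admissible* if $n^{2/5}\rho\to\infty$ and $\rho=O(n^{-\eta})$ for some $\eta>0$.

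### 3.1 Three Constraints on the Penalty

Fix $\chi\in C_c^\infty(0,1)$ such that $\psi=\chi''$ has $\|\psi\|_2=1$. Let $V_K\subset W_1$ be the span of the orthonormal functions $\psi_{K,k}(x)=K^{1/2}\psi(Kx-k)$, $k=0,\dots,K-1$.

**Lemma 1.** Let $\rho$ be admissible. There are positive constants $c,C,C_0$, and events of probability tending to one that depend only on the design and the errors, on which the following holds. For all $g_0\in\mathcal B$, all penalty levels, and all minimizers of (2.1) with $\|\hat g-g_0\|_n\le\rho$:

(a) $\mu_j\ge cn^{-2}\rho^{-3}$ for every $j$;

(b) if $g_{0j}\in V_K$ with $K\le\rho^{-1/2}$ and $\|g_{0j}\|_2\ge C_0\rho$, then $\mu_j\le C\rho K^{-2}$.

In addition:

(c) if $\hat g$ is selection consistent, then $1/\mu_j=O_P(n^{1/2})$ under $g_0=0$.

Thus the penalty level must be at least of order $n^{-1/2}$ on pure noise. It must fall to order $\rho^2$ on an oscillating signal of size $\rho$. It must then stay above order $n^{-2}\rho^{-3}$ however strong the signal in $\mathcal B$ is. A small power $\gamma$ cannot make the first drop, and a large power cannot stop falling.

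### 3.2 The Best Uniform Exponents

Define

$$a_S(\gamma)=\min\Big\{\frac{2+2\gamma}{8+5\gamma},\ \frac{3+\gamma}{6+4\gamma}\Big\},\qquad a_L(\gamma)=\min\Big\{\frac{2+2\gamma}{8+5\gamma},\ \frac{2}{5+\gamma}\Big\}.$$

In each minimum the first term increases and the second decreases. The terms cross at $\gamma_S=(1+\sqrt{17})/2$ and $\gamma_L=(\sqrt{13}-1)/2$, respectively. Hence

$$\max_\gamma a_S(\gamma)=\frac{3\sqrt{17}-11}{4},\qquad \max_\gamma a_L(\gamma)=\frac{9-\sqrt{13}}{17}.$$

Also $a_S>1/4$ for all $\gamma>0$, $a_S=a_L$ for $\gamma\le\gamma_L$, and $a_S>a_L$ for $\gamma>\gamma_L$.

**Theorem 1.** Assume (C1) and (C2).

(a) For every $\gamma>0$, no selection consistent estimator with seminorm weights of power $\gamma$ has a uniform rate $o(n^{-a_S(\gamma)})$.

(b) For every $\gamma\ge1$, there is a selection consistent estimator with such weights that has uniform rate $n^{-a_S(\gamma)}\log n$.

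**Theorem 2.** Assume (C1) and (C2), and consider the LAND (2.1)–(2.3) with nonrandom tuning sequences.

(a) If it is selection consistent, it has no uniform rate $o(n^{-a})$, where $a=\max\{a_L(\gamma),1/4\}$. If also $\lambda_0\ge n^{-2}$, this holds with $a=a_L(\gamma)$.

(b) Suppose that $\gamma\ge\sqrt5$, or that $\gamma\ge1$ and the covariates are independent. Then $\alpha,\lambda_1,\lambda_2$, and $\lambda_0\ge n^{-2}$ can be chosen so that the LAND is selection consistent and has uniform rate $n^{-a_L(\gamma)}\log n$.

(c) If $\lambda_0,\lambda_1,\lambda_2$ are all of order $n^{-4/5}$ and $\alpha=\gamma$, the LAND has uniform rate $n^{-4/(10+5\gamma)}$, and no uniform rate of smaller order.

*Remark 1.* Part (c) uses the orders of tuning in Theorem 1 of Zhang, Cheng, and Liu (2011). For their recommended values $\alpha=\gamma=4$, the uniform rate is $n^{-2/15}$. This does not contradict their pointwise rate, because the unfavorable functions change with $n$.

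*Remark 2.* Theorem 1(a) also holds for the additive adaptive COSSO, with penalty $\sum_j\mu_j\{\beta_j^2+J(f_j)^2\}^{1/2}$ and levels (2.4). The proof uses only the inequalities (A.4), which hold for that penalty too, and the requirement that the fit be constant with probability tending to one when $g_0=0$.

### 3.3 Data-Driven Tuning

In practice $\lambda_1$ and $\lambda_2$ are chosen by validation. The next bound allows any choice and does not assume selection consistency.

**Theorem 3.** Assume (C1), (C2), $d\ge2$, and $0<\zeta\le2/(5+\gamma)$. Let $\tilde f_j$ be any estimators, linear or not, such that $\max_j\|\tilde f_j-f_{0j}\|_2=O_P(n^{-\zeta})$ uniformly over $\mathcal B$. Let $\mu_j=\lambda_2\|\tilde f_j\|_2^{-\gamma}$, where $\lambda_2$ and the $\kappa_j$ may depend on the data and even on $g_0$. Then $\hat g$ has no uniform rate $o(n^{-(2-\zeta\gamma)/5})$.

*Remark 3.* By Lemma A.2, the estimator (2.3) with $\lambda_0$ of order $n^{-4/5}$ estimates each $f_{0j}$ with uniform error $O_P(n^{-3/10})$. For $\gamma\ge5/3$ we may therefore take $\zeta=2/(5+\gamma)$, and the bound is $n^{-2/(5+\gamma)}$. For $\gamma=4$ it is $n^{-2/9}$.

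## 4. ESTIMATORS THAT ATTAIN THE BOUNDS

Let $\gamma\ge1$. Take $a=a_S(\gamma)$ for Theorem 1(b) and $a=a_L(\gamma)$ for Theorem 2(b). Set

$$\rho=n^{-a}\log n,\qquad \alpha=\gamma+1,\qquad\lambda_1=\rho^{2+\alpha},\qquad\lambda_2=\rho^{2+\gamma}.\tag{4.1}$$

For Theorem 2(b), use $\lambda_0=\rho^2$ in the case of independent covariates, and $\lambda_0=n^{-4/5}$ in the case $\gamma\ge\sqrt5$.

For Theorem 1(b), we first undersmooth and then smooth again, an idea used for additive models by Horowitz, Klemelä, and Mammen (2006). Let $\check g$ solve (2.3) with $\lambda_0=1/n$, and take the initial estimator

$$\tilde g=\arg\min_{g\in\mathcal H}\ \{\|\check g-g\|_2^2+\rho^2J(g)^2\}.\tag{4.2}$$

If $\gamma\le\gamma_L$, use the levels (2.2). If $\gamma>\gamma_L$, keep $\kappa_j$ from (2.2), but measure nonlinearity by Peetre's $K$-functional (see DeVore and Lorentz 1993),

$$D_\tau(f)=\inf_{u\in W_1}\{\|f-u\|_2+\tau J(u)\}.$$

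Specifically, put

$$\mu_j=\lambda_2\{\varphi+D_\tau(\tilde f_j)\}^{-\gamma},\qquad \varphi^\gamma=\frac{\lambda_2n^{1/2}}{\log n},\qquad\tau^\gamma=\frac{\lambda_2n^2\rho^3}{\log n}.\tag{4.3}$$

These are seminorm weights, because $\tilde f_j$ is linear in $y$ and $D_\tau$ is a seminorm.

Outside the class (2.4), the polynomial loss can be avoided.

**Proposition 1.** Assume (C1) and (C2). Let $\rho$ be any admissible sequence, and let $\tilde g$ solve (2.3) with $\lambda_0=n^{-4/5}$. Set $\kappa_j=\rho^2$ if $\|\tilde g_j\|_2>\rho$, and set $\mu_j=\rho^2$ if $\min_\beta\|\tilde g_j-\beta k_1\|_2>\rho$. Set all other levels to infinity. Then $\hat g$ is selection consistent and has uniform rate $\rho$.

## 5. DISCUSSION

Consistent structure discovery is compatible with rates arbitrarily close to $n^{-2/5}$, but not with seminorm weights of a fixed power. The best power for the LAND under independent covariates is about $1.30$, well below the value suggested by its pointwise theory.

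The upper and lower bounds for optimized tuning differ by a factor $\log n$. For $\gamma<1$ we have not shown that $a_S$ or $a_L$ is attained. For the initial estimator (2.3) with dependent covariates, we have shown attainment only for $\gamma\ge\sqrt5$. Tuning that depends on the responses is treated only in Theorem 3. Finally, our results concern the minimizer of (2.1) and do not cover a subsequent refit on the selected model.

## APPENDIXES

*Notation.* The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, and $n$ is taken large. For $0<h\le1$, put

$$\|g\|_{(h)}^2=\|g\|_2^2+h^4J(g)^2,\qquad \nu_h=(nh)^{-1/2},\qquad [g]_j=\|f_j\|_2+|\beta_j|.$$

Let $\delta=(\log n)^2/n$ and $\langle g,v\rangle_J=\sum_j\int g_j''v_j''$. Note that $\|g\|_2^2=b^2+\sum_j\|g_j\|_2^2$, and that $\|f\|_\infty\le J(f)$ for $f\in W_1$.

### Appendix 1. Preliminary Lemmas

The Sobolev inequalities on an interval (Agmon 1965), rescaled to intervals of length comparable to $h$, give

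$$h\|g_j'\|_2+h^{1/2}\|g\|_\infty+h^{1/2}[g]_j\lesssim\|g\|_{(h)}.\tag{A.1}$$

So $(\mathcal H,\|\cdot\|_{(h)})$ has a reproducing kernel $R_h$ with $R_h(\mathbf x,\mathbf x)\lesssim1/h$. Taking second moments yields

$$Z_h:=\sup_{\|g\|_{(h)}\le1}\langle\epsilon,g\rangle_n=\Big\|n^{-1}\sum_i\epsilon_iR_h(\mathbf x_i,\cdot)\Big\|_{(h)}=O_P(\nu_h).\tag{A.2}$$

For $u\in V_K$ and $v\in W$, disjointness of the supports and two integrations by parts give

$$J(u)=J(\psi)K^2\|u\|_2,\qquad\Big|\int uv\Big|\le\|\chi\|_2K^{-2}\|u\|_2J(v).\tag{A.3}$$

**Lemma A.1.** On design events $\mathcal E_n$ of probability tending to one,

$$\|g\|_n+\delta^2J(g)\asymp\|g\|_2+\delta^2J(g)\qquad\text{for all }g\in\mathcal H.$$

In particular, $\|u\|_n\asymp\|u\|_2$ for $u\in V_K$, in any coordinate, whenever $K\delta\to0$.

*Proof.* We use the matrix Chernoff bound (Tropp 2012, theorem 1.1). If $z_i\in\mathbb R^D$ are iid with $Ez_iz_i^{\mathrm T}=I$ and $z_i^{\mathrm T}z_i\le B$, then the eigenvalues of $n^{-1}\sum_i z_iz_i^{\mathrm T}$ lie in $[1/2,3/2]$ except with probability at most $2De^{-n/(10B)}$.

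Divide $[0,1]$ into $L=\lceil n/(\log n)^{3/2}\rceil$ equal bins. The additive step functions $s$ form a space of dimension at most $dL$. By (C2) they satisfy $\|s\|_\infty^2\lesssim L\|s\|_2^2\asymp L\,Es(\mathbf x_1)^2$. Hence, with probability tending to one, $\|s\|_n\asymp\|s\|_2$ for all such $s$. In particular, each bin contains $O(n/L)$ observations in each coordinate.

Let $\Pi g$ replace each $g_j$ by its bin averages. On a bin $I$ we have $|g_j-\Pi g_j|^2\le L^{-1}\int_Ig_j'^2$. By (A.1),

$$\|g-\Pi g\|_n+\|g-\Pi g\|_2\lesssim L^{-1}\sum_j\|g_j'\|_2\lesssim(L\delta)^{-1}\|g\|_{(\delta)}.$$

Since $L\delta\to\infty$, the first claim follows. The second follows from (A.3). ∎

We work on $\mathcal E_n$ from now on. Write $\lambda_0=h^4$, and let $Sy$ be the solution of (2.3). It is linear in $y$ and is characterized by

$$q(Sy,v)=\langle y,v\rangle_n\quad(v\in\mathcal H),\qquad q(g,v)=\langle g,v\rangle_n+h^4\langle g,v\rangle_J .$$

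For $h\ge\delta$, Lemma A.1 gives $q(v,v)\asymp\|v\|_{(h)}^2$. Let $\bar Sg$ be the minimizer over $v\in\mathcal H$ of $E(g-v)^2(\mathbf x_1)+h^4J(v)^2$.

**Lemma A.2.**

(a) With $\bar h=\max(h,\delta)$, we have $\|Sg-g\|_{(\bar h)}\lesssim\bar h^2J(g)$ and $[Sg-g]_j\lesssim\bar h^{3/2}J(g)$.

(b) Let $h\ge\delta$. Every linear functional $\ell$ with $|\ell(v)|\le\|v\|_{(h)}$ satisfies $E\{\ell(S\epsilon)^2\mid\text{design}\}\lesssim1/n$. Moreover, $\|S\epsilon\|_{(h)}+[S\epsilon]_j=O_P(\nu_h)$.

(c) For $h\ge\delta$ and nonrandom $g$, possibly depending on $n$,

$$\|Sg-\bar Sg\|_{(h)}=O_P\big(\nu_h\min\{\|g\|_2,\ h^2J(g)\}\big).$$

*Proof.* (a) Comparison with $g$ gives $\|Sg-g\|_n^2+h^4J(Sg)^2\le h^4J(g)^2$. Apply Lemma A.1 and (A.1).

(b) Write $\ell=q(z,\cdot)$. Then $\|z\|_n\lesssim1$ and $\ell(S\epsilon)=\langle\epsilon,z\rangle_n$, which proves the first claim. By (A.1) it applies to a constant multiple of $h^{1/2}\beta_j$. The characterization of $S$ with $v=S\epsilon$ gives $\|S\epsilon\|_{(h)}\lesssim Z_h$. Finally, $[g]_j\le\|g\|_2+2|\beta_j|$.

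(c) Put $w=g-\bar Sg$. The normal equations give $q(Sg-\bar Sg,v)=\langle w,v\rangle_n-E(wv)$. As in (A.2), the norm of this functional has second moment $O(\nu_h^2Ew^2)$. Comparison with $0$ and with $g$ shows that $Ew^2\le\min\{Eg^2,h^4J(g)^2\}$. ∎

### Appendix 2. Proof of Lemma 1

Let $r=y-\hat g$. For $u\in W_1$, viewed as a function of $x_j$,

$$2|\langle r,u\rangle_n|\le\mu_jJ(u),\qquad \mu_jJ(\hat f_j)\le2\langle r,\hat g_j\rangle_n,\qquad\sum_j\mu_jJ(\hat f_j)\le\|y\|_n^2.\tag{A.4}$$

These follow, in order, by perturbing $\hat g$ along $u$, rescaling $\hat g_j$, and comparing $\hat g$ with zero.

Put $K_0=\lceil16n\rho^2\rceil$. In each coordinate, the empirical projection of $\epsilon$ on $V_{K_0}$ has squared norm distributed as $\chi^2_{K_0}/n$. With probability tending to one, all these projections have norm at least $2\rho$, and $\|\epsilon\|_n\le2$. Since $\nu_{\sqrt\rho}=o(\rho)$, we may also assume $Z_{\sqrt\rho}\le\rho$. These conditions and $\mathcal E_n$ define the events in the lemma.

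(a) Let $u\in V_{K_0}$ be the projection in coordinate $j$, normalized so that $\|u\|_n=1$. Then $\langle r,u\rangle_n\ge2\rho-\rho$ and $J(u)\lesssim K_0^2$. By (A.4), $\mu_j\gtrsim\rho K_0^{-2}\asymp n^{-2}\rho^{-3}$.

(b) Part (a) and (A.4) give $J(\hat g)\lesssim n^2\rho^3$, so $\delta^2J(\hat g-g_0)=o(\rho)$. By Lemma A.1, $\|\hat g-g_0\|_2\le C_0\rho/2$ for a suitable constant $C_0$.

Put $A=\|g_{0j}\|_2\ge C_0\rho$. Then $\|\hat g_j\|_2\le3A/2$ and $\int\hat g_jg_{0j}\ge A^2/2$. By (A.3), $J(\hat f_j)\gtrsim AK^2$, and so $\|\hat g_j\|_{(1/K)}\lesssim K^{-2}J(\hat f_j)$. Since $Z_{1/K}\le Z_{\sqrt\rho}\le\rho$,

$$\mu_jJ(\hat f_j)\le2\langle\epsilon,\hat g_j\rangle_n+2\rho\|\hat g_j\|_n\lesssim\rho\|\hat g_j\|_{(1/K)}\lesssim\rho K^{-2}J(\hat f_j).$$

Divide by $J(\hat f_j)>0$.

(c) Under $g_0=0$, the fit equals the mean $\bar\epsilon$ with probability tending to one. Then (A.4) gives $\mu_j\gtrsim|\langle\epsilon-\bar\epsilon,\psi\rangle_n|$. After multiplication by $n^{1/2}$, this inner product has a nondegenerate normal limit. ∎

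### Appendix 3. Proofs of the Lower Bounds

In each proof, suppose that there is a uniform rate $o(n^{-a})$, where $a\in(0,2/5)$ is the exponent in question. We can then choose an admissible $\rho$ with

$$n^{-a}/\log n\le\rho=o(n^{-a}),\qquad\sup_{g_0\in\mathcal B}P(\|\hat g-g_0\|_n>\rho)\to0.$$

The conclusions of Lemma 1(a) and (b) therefore hold with probability tending to one, uniformly over $\mathcal B$. We derive the contradiction $\rho\gtrsim n^{-a}$. Samples from different regression functions are generated with the same design and errors.

Put $K_*=\lfloor c_*\rho^{-1/2}\rfloor$. Here $c_*\le1$ is so small that $J(u)\le1$ whenever $u\in V_{K_*}$ and $\|u\|_2\le3C_0\rho$. Also put

$$T=n^{-1/2}\rho^{-2},\qquad s=\psi/J(\psi).$$

Univariate signals are placed in the first coordinate unless stated otherwise.

**Proof of Theorem 1(a).** Write $\mu_1=N(y)^{-\gamma}$, where $N(y)=c_1+|y|$ and $|\cdot|=|\cdot|_1$. By Lemma 1(c),

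$$N(\epsilon)^\gamma=O_P(n^{1/2}).\tag{A.5}$$

*Step 1: a weak signal cannot change the weight much.* Let the $\xi_k$ be standard normal, independent of each other and of everything else. Take the regression function

$$G=2C_0\rho K_*^{-1/2}\sum_k\xi_k\psi_{K_*,k}.$$

With probability tending to one, $C_0\rho\le\|G\|_2\le3C_0\rho$, so $G\in\mathcal B$ and Lemma 1(b) gives

$$N(G+\epsilon)^\gamma\gtrsim\rho^{-2}.\tag{A.6}$$

Condition on the design, and put $m=E|\epsilon|$ and $R=n^{1/2}\rho^{5/4}\to\infty$. By Lemma A.1, the vector of values of $G$ is centered Gaussian with covariance at most a constant times $(n\rho^2/K_*)I$, hence at most $C^2R^2I$. So $CR\epsilon$ has the law of $G$ plus an independent centered Gaussian vector. Jensen's inequality gives $E|G|\le CRm$.

Let $\Lambda$ be the Euclidean Lipschitz constant of $|\cdot|$. The seminorm dominates the absolute value of a linear functional of norm $\Lambda$, so $m\ge\Lambda\sqrt{2/\pi}$. The Gaussian Poincaré inequality gives $\operatorname{var}|\epsilon|\le\Lambda^2$. Thus $E|\epsilon|^2\le(1+\pi/2)m^2$, and the Paley–Zygmund inequality yields $P(|\epsilon|\ge m/2)\ge1/11$.

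Combine this with Markov's inequality for $|G|$, (A.5), and (A.6). With large enough constants, there is positive probability that

$$\rho^{-2}\lesssim\{|G|+N(\epsilon)\}^\gamma\lesssim R^\gamma N(\epsilon)^\gamma\lesssim R^\gamma n^{1/2}.$$

The two ends are nonrandom. Hence $\rho\gtrsim n^{-(2+2\gamma)/(8+5\gamma)}$.

*Step 2: once the weight responds, it keeps falling.* By (A.5), there is a constant $M$ such that $N(\epsilon)\le A:=(Mn^{1/2})^{1/\gamma}$ with probability at least $1/2$. Take $K=\lceil C_1\rho^{1/2}n^{1/4}\rceil$ and $u\in V_K$ with $\|u\|_2=C_0\rho$.

Since $a_S>1/4$, we have $T\to\infty$. Thus $K\le\rho^{-1/2}$ and $t:=1/J(u)\asymp T$. Both $u$ and $tu$ belong to $\mathcal B$.

Lemma 1(b) at $g_0=u$ gives $N(u+\epsilon)^\gamma\ge K^2/(C\rho)$, which is at least $(2A)^\gamma$ if $C_1$ is large. With probability at least $1/2-o(1)$, it follows that $|u|\ge A$, and so

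$$N(tu+\epsilon)\ge t|u|-|\epsilon|\ge(t-1)A.$$

Lemma 1(a) at $g_0=tu$ gives $N(tu+\epsilon)^\gamma\lesssim n^2\rho^3$. Therefore $T^\gamma n^{1/2}\lesssim n^2\rho^3$, that is, $\rho\gtrsim n^{-(3+\gamma)/(6+4\gamma)}$. The two steps give $\rho\gtrsim n^{-a_S(\gamma)}$. ∎

**Proof of Theorem 2(a) and the lower bound in 2(c).** Now let $|y|$ denote the $L_2$ norm of the nonlinear part of the first component of $Sy$. Thus $\mu_1=\lambda_2|y|^{-\gamma}$. We first evaluate this seminorm on a strong and a weak signal.

*The strong signal satisfies $|s|\gtrsim1$.* Take $y=s$ and $v=s-Ss$ in the characterization of $S$, and integrate by parts twice. This gives

$$\|s-Ss\|_n^2+h^4J(Ss)^2=h^4\langle Ss,s\rangle_J\le h^4\|s^{(4)}\|_2\,|s|.$$

On the other hand, (A.3) with $K=1$ and Lemma A.1 give

$$\|s\|_2\lesssim\|s-Ss\|_2+J(Ss)\lesssim\|s-Ss\|_n+J(Ss)+\delta^2.$$

Since $h\le1$, the claim follows.

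*There is a nonrandom $u\in V_{K_*}$ with $\|u\|_2=C_0\rho$ and $|u|=O_P(\rho)$.* As $K_*\ge2$, we can choose $u$ so that the first linear coefficient of $\bar Su$ vanishes. Then $[\bar Su]_1\le\|\bar Su\|_2\lesssim\rho$. If $h\ge n^{-1/2}$, Lemma A.2(c) and (A.1) give

$$[Su-\bar Su]_1=O_P(h^{-1/2}\nu_h\rho)=O_P(\rho).$$

If $h<n^{-1/2}$, Lemma A.2(a) gives $[Su-u]_1\lesssim n^{-3/4}\le\rho$. In both cases $|u|=O_P(\rho)$.

Lemma 1 at $g_0=u$ and at $g_0=s$ now shows that, with probability tending to one,

$$\lambda_2\lesssim\rho^2|u+\epsilon|^\gamma,\qquad\lambda_2\gtrsim n^{-2}\rho^{-3}|s+\epsilon|^\gamma.\tag{A.7}$$

For part (a), Theorem 1(a) covers $\gamma\le\gamma_L$. So assume $\gamma>\gamma_L$, in which case $a\ge2/(5+\gamma)$. We claim that $|\epsilon|=O_P(\rho)$.

If $a<1/4$, then $h\ge n^{-1/2}$ by assumption. Lemma A.2(b) gives $|\epsilon|=O_P(n^{-1/4})$, which suffices. If $a\ge1/4$, then $T\to\infty$. Lemma 1(c) and (A.7) give $|\epsilon|^\gamma=O_P(1/T)|u+\epsilon|^\gamma$. Hence $|\epsilon|\le|u|$ with probability tending to one, and the claim again holds.

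Thus (A.7) implies $n^{-2}\rho^{-3}\lesssim\lambda_2\lesssim\rho^{2+\gamma}$. So $\rho\gtrsim n^{-2/(5+\gamma)}\ge n^{-a}$.

For part (c), Lemma A.2(b) gives $|\epsilon|=O_P(n^{-2/5})=O_P(\rho)$. The first inequality in (A.7) yields $n^{-4/5}\lesssim\rho^{2+\gamma}$, as required. ∎

**Proof of Theorem 3.** Here $a=(2-\zeta\gamma)/5\ge\zeta$, so $\rho\le n^{-\zeta}$. Take $g_0=s(x_1)+u(x_2)$ with $u\in V_{K_*}$ and $\|u\|_2=C_0\rho$. Then $\|\tilde f_1\|_2\to\|s\|_2$ in probability, and $\|\tilde f_2\|_2=O_P(n^{-\zeta})$. Whatever $\lambda_2$ is, it follows that $\mu_1/\mu_2=O_P(n^{-\zeta\gamma})$.

Lemma 1 holds simultaneously for all penalty levels, and gives $\mu_1/\mu_2\gtrsim n^{-2}\rho^{-5}$. Hence $\rho^5\gtrsim n^{-2+\zeta\gamma}$. ∎

### Appendix 4. Proofs of the Upper Bounds

Here "uniformly" means uniformly over $g_0$ in any fixed multiple of $\mathcal B$.

**Lemma A.3.** Let $\rho$ be admissible. Suppose that, uniformly, $n^2\rho^3\min_j\mu_j\to\infty$ in probability, and some random $g^\circ\in\mathcal H$ satisfies $\|g^\circ-g_0\|_n^2+\operatorname{pen}(g^\circ)=O_P(\rho^2)$. Then $\|\hat g-g_0\|_n=O_P(\rho)$ uniformly.

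*Proof.* Put $\Delta=\hat g-g^\circ$. Minimality gives

$$\|\hat g-g_0\|_n^2+\operatorname{pen}(\hat g)\le O_P(\rho^2)+2\langle\epsilon,\Delta\rangle_n.$$

Apply (A.2) and Lemma A.1 with $h=(n\rho^2)^{-1}\in[\delta,1]$, for which $\nu_h=\rho$. We obtain

$$\begin{aligned}\langle\epsilon,\Delta\rangle_n&\le O_P(\rho)\|\Delta\|_n+O_P(n^{-2}\rho^{-3})J(\Delta)\\&\le O_P(\rho)\|\Delta\|_n+o_P(1)\{\operatorname{pen}(\hat g)+\operatorname{pen}(g^\circ)\}.\end{aligned}$$

Absorb the multiple of $\operatorname{pen}(\hat g)$ on the left, and solve the resulting quadratic inequality. ∎

**Lemma A.4.** Fix $g_0\in\mathcal H$ and put $\omega=(\log n/n)^{1/2}$. Suppose that $\|\hat g-g_0\|_n=o_P(1)$ and:

(i) for some $\eta,C>0$, with probability tending to one, $\mu_j\ge n^{-2+\eta}$ and $\kappa_j\ge n^{-C}$ for all $j$;

(ii) $\mu_j=o_P(n^{-7/8})$ for $j\in I_N$, and $\kappa_j=O_P(1/n)$ whenever $\beta_{0j}\ne0$;

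(iii) $\omega/\mu_j=o_P(1)$ for $j\notin I_N$, and $\omega/\kappa_j=o_P(1)$ for $j\in I_O$.

Then $\hat g$ has the structure of $g_0$ with probability tending to one.

*Proof.* By (i) and (A.4), $\delta^2J(\hat g)=o_P(1)$. Lemma A.1 then gives $\|\hat g-g_0\|_2=o_P(1)$. So with probability tending to one, $\hat g_j$ is nonlinear for $j\in I_N$ and nonzero for $j\in I_L$. It remains to show that the terms named in (iii) vanish.

*Step 1: a ridge representation.* We use a form of the reparametrization of Lin and Zhang (2006). Split $g-b$ into $2d$ blocks $g_{[l]}$. Block $j$ is $f_j$, with norm $J(f_j)$ and level $p_j=\mu_j$. Block $d+j$ is $\beta_jk_1$, with norm $|\beta_j|$ and level $p_{d+j}=\kappa_j$.

Let $Q$ be the centering projection on $(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$. Let $E_l$ map block $l$ to its centered vector of values. The block norm dominates the supremum norm, so $E_l$ has Hilbert–Schmidt norm at most one. The optimality conditions say that $r=y-\hat g$ is centered and

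$$\|E_l^*r\|\le p_l/2,\qquad\hat g_{[l]}=t_lE_l^*r,\qquad t_l=2\|\hat g_{[l]}\|/p_l.$$

In particular, a nonzero block has $\|E_l^*r\|=p_l/2$.

For each $j$ with $\beta_{0j}\ne0$, increase $t_{d+j}$ by $2/\kappa_j$. With these new values,

$$r=M_t(\epsilon+g^e),\qquad M_t=\Big(I+\sum_lt_lE_lE_l^*\Big)^{-1}Q,\qquad g^e=g_0+\sum_{j:\,\beta_{0j}\ne0}e_jk_1(x_j),$$

for some random $e\in[-1,1]^d$. The operator $M_t$ is self-adjoint, $0\le M_t\le I$, and $\|M_t-M_{t'}\|\le\sum_l|t_l-t_l'|$. The usual ridge identity reads

$$\langle M_tz,z\rangle_n=\min_{g\in\mathcal H}\Big\{\|z-g\|_n^2+\sum_l\|g_{[l]}\|^2/t_l\Big\},\tag{A.8}$$

where a block with $t_l=0$ is forced to be zero.

Since $\operatorname{pen}(\hat g)\le\|y\|_n^2$, condition (i) places $(t,e)$, with probability tending to one, in a box

$$\mathcal T=[0,\delta^{-4}]^d\times[0,n^{C'}]^d\times[-1,1]^d.$$

A grid of mesh $1/n$ in $\mathcal T$ has polynomially many points. Rounding down to the grid changes $M_t\epsilon$ and $M_t(\epsilon+g^e)$ by $O_P(1/n)$ in empirical norm, uniformly over $\mathcal T$.

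*Step 2: the noise.* Given the design and a fixed $t$, the Gaussian element $E_l^*M_t\epsilon$ has second moment at most $1/n$. Its norm therefore exceeds $xn^{-1/2}$ with probability at most $2e^{-x^2/4}$. A union bound over the grid gives

$$\sup_{\mathcal T}\|E_l^*M_t\epsilon\|=O_P(\omega).\tag{A.9}$$

*Step 3: for $j\in I_N$, $t_j>n$ with probability tending to one.* Put $K=\lceil n^{1/4}\rceil$ and regard $V_K$ as a space of functions of $x_j$. For $u\in V_K$ and $g\in\mathcal H$, (A.3) gives $\|u\|_2\lesssim\|u-g\|_2+K^{-2}J(f_j)$. Apply Lemma A.1 and absorb $\delta^2J(u)=o(\|u\|_2)$ to get

$$\|u\|_n\lesssim\|u-g\|_n+\delta^2J(g)+n^{-1/2}J(f_j).$$

Fix $(t,e)\in\mathcal T$ with $t_j\le n$. The last inequality and (A.8) imply $\langle M_tu,u\rangle_n\ge c\|u\|_n^2$, and hence $\|M_tu\|_n\ge c\|u\|_n$, for all $u\in V_K$.

The empirical projection of $M_t(\epsilon+g^e)$ on $V_K$ is thus a $K$-dimensional Gaussian vector with covariance at least $c^2I/n$. Bound its density by the maximum value and multiply by the volume of a ball. Its norm is at most $c'(K/n)^{1/2}$ with probability at most $(2c'/c)^K$. Choose $c'=c/4$ and take a union bound over the grid.

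With probability tending to one, $t_j\le n$ would therefore give some $u\in V_K$ with $\|u\|_n=1$ and $\langle r,u\rangle_n\gtrsim(K/n)^{1/2}$. By (A.4), this forces $\mu_j\gtrsim K^{-2}(K/n)^{1/2}\asymp n^{-7/8}$, contrary to (ii).

*Step 4: the bias.* By Step 3 and (ii), every nonzero block of $g^e$ has $1/t_l=O_P(1/n)$. Taking $z=g=g^e$ in (A.8) gives

$$\|M_tg^e\|_n^2\le\langle M_tg^e,g^e\rangle_n=O_P(1/n).$$

Together with (A.9), this shows that $\|E_l^*r\|=O_P(\omega)$ for every $l$. The blocks in (iii) have $p_l/\omega\to\infty$ in probability, so they vanish with probability tending to one. ∎

**A rate bound for the levels (2.2).** Let $\rho$ be admissible, with $\lambda_1\asymp\rho^{2+\alpha}$, $\lambda_2\asymp\rho^{2+\gamma}$, and $n^2\rho^{5+\gamma}\to\infty$. Suppose that, uniformly,

$$\|\tilde g-g_0\|_2=O_P(\rho),\qquad J(\tilde g)=O_P(1).\tag{A.10}$$

By (A.1) with $h=\sqrt\rho$, condition (A.10) implies $[\tilde g-g_0]_j=O_P(\rho^{3/4})$. In particular, $\lambda_1/\kappa_j$ and $\lambda_2/\mu_j$ are $O_P(1)$.

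Form $g^\circ$ from $\tilde g$ by deleting each linear term with $|\tilde\beta_j|\le\rho$ and each nonlinear term with $\|\tilde f_j\|_2\le\rho$. Lemma A.1 gives $\|g^\circ-g_0\|_n=O_P(\rho)$. Every retained term has level $O(\rho^2)$, so $\operatorname{pen}(g^\circ)=O_P(\rho^2)$. By Lemma A.3, $\hat g$ has uniform rate $\rho$.

**Proof of the upper bound in Theorem 2(c).** Apply this bound with $\rho=n^{-4/(10+5\gamma)}$. Lemma A.2 supplies (A.10). ∎

**Proof of Theorem 2(b).** Use (4.1). For either choice of $\lambda_0$, Lemma A.2 gives (A.10). Since $a\le2/(5+\gamma)$, the rate bound applies.

It remains to check the conditions of Lemma A.4 at a fixed $g_0$. Condition (i) holds because $\lambda_1/\kappa_j$ and $\lambda_2/\mu_j$ are $O_P(1)$ and $n^2\rho^3\lambda_2\to\infty$. For $\gamma\ge1$,

$$a_L(\gamma)(2+\gamma)\ge\frac{12}{13}>\frac78,\qquad a_L(\gamma)(3+\gamma)\ge\frac{16}{13}>1.\tag{A.11}$$

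Hence $\lambda_2=o(n^{-7/8})$ and $\lambda_1=o(1/n)$. Consistency of $\tilde f_j$ and $\tilde\beta_j$ now gives (ii).

For (iii), first suppose that the covariates are independent. Put $h=\sqrt\rho$ and $\nu=\nu_h=n^{-1/2}\rho^{-1/4}\le\rho$. After minimization over the intercept, the criterion defining $\bar S$ separates over coordinates. So $(\bar Sg_0)_j=g_{0j}$ for $j\notin I_N$. Lemma A.2(b), (c) and (A.1) then give

$$[\tilde g-g_0]_j=O_P(\nu)\qquad(j\notin I_N).\tag{A.12}$$

Because $a\le(2+2\gamma)/(8+5\gamma)$,

$$\lambda_1\nu^{-\alpha}\ge\lambda_2\nu^{-\gamma}=n^{\gamma/2}\rho^{2+5\gamma/4}\ge n^{-1/2}(\log n)^2.\tag{A.13}$$

This proves (iii).

Now suppose that $\gamma\ge\sqrt5$ and $\lambda_0=n^{-4/5}$. Here $a=2/(5+\gamma)<3/10$. For any design satisfying (C2), Lemma A.2 gives (A.12) with $\nu=n^{-3/10}\le\rho$. The inequality

$$\frac{3\gamma}{10}-\frac{2(2+\gamma)}{5+\gamma}\ge-\frac12$$

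is equivalent to $\gamma^2\ge5$. So again $\lambda_1\nu^{-\alpha}\ge\lambda_2\nu^{-\gamma}\ge n^{-1/2}(\log n)^2$, and (iii) follows. ∎

**Proof of Theorem 1(b).** Use (4.1) with $a=a_S(\gamma)$, and put $h=\sqrt\rho$ and $\nu=\nu_h$. Inequality (A.13) still holds.

*Step 1: the estimator (4.2) satisfies (A.10) and (A.12).* Write $\tilde g=FSy$, where $S$ has $\lambda_0=1/n$ and $F$ is defined by $\langle Fg,v\rangle_{(h)}=\int gv$ for all $v\in\mathcal H$. The map $F$ acts coordinatewise and fixes linear functions. It satisfies

$$\|Fg\|_{(h)}\le\|g\|_2,\qquad\|Fg-g\|_{(h)}\le h^2J(g).$$

By Lemma A.2(a), $\|F(Sg_0-g_0)\|_{(h)}\lesssim n^{-1/2}$. Hence $[F(Sg_0-g_0)]_j\lesssim\nu$.

For an orthonormal basis $(v_k)$ of $(\mathcal H,\|\cdot\|_{(h)})$, Lemma A.2(b) gives, conditionally on the design,

$$E\|FS\epsilon\|_{(h)}^2=\sum_kE\Big(\int v_k\,S\epsilon\Big)^2\lesssim\frac1n\sum_k\|v_k\|_2^2=\frac1n\int R_h(\mathbf x,\mathbf x)\,d\mathbf x\lesssim\nu^2.$$

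The $j$th linear coefficient of $Fg$ is bounded by $Ch^{-1/2}\|g\|_2$. By Lemma A.2(b) again, that coefficient of $FS\epsilon$ is $O_P(\nu)$. Thus

$$\|\tilde g-Fg_0\|_{(h)}+[\tilde g-Fg_0]_j=O_P(\nu)$$

uniformly, which proves (A.10) and (A.12).

For $\gamma\le\gamma_L$ we have $a_S=a_L$. The proof of Theorem 2(b) then applies, since it used independence only to obtain (A.12).

*Step 2: the rate for $\gamma>\gamma_L$.* Put $U=(\rho/\varphi)^\gamma=n^{-1/2}\rho^{-2}\log n$, which tends to infinity. We have

$$\nu\le\varphi\le\rho\le U\varphi\le\tau\le1.\tag{A.14}$$

The first inequality follows from (A.13). The next two follow from $U\ge1$ and $\gamma\ge1$. The fourth is equivalent to $n^{(3+\gamma)/2}\rho^{3+2\gamma}\ge(\log n)^\gamma$, which holds because $a\le(3+\gamma)/(6+4\gamma)$. The last holds because $a>2/(5+\gamma)$.

Since $\tau\le1$ and $\|u\|_2\le J(u)$ on $W_1$,

$$\tau\|f\|_2\le D_\tau(f)\le\min\{\|f\|_2,\ \tau J(f)\}\qquad(f\in W_1).\tag{A.15}$$

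Put $N_j=\varphi+D_\tau(\tilde f_j)$. Then $N_j=O_P(\tau)$ uniformly. Since $\lambda_2\tau^{-\gamma}=n^{-2}\rho^{-3}\log n$, the first hypothesis of Lemma A.3 holds.

To construct $g^\circ$, keep the intercept of $\tilde g$ and threshold its linear terms as before. If $N_j\ge\rho$, keep $\tilde f_j$, whose level is at most $\rho^2$. If $N_j<\rho$, replace $\tilde f_j$ by some $u\in W_1$ with $\|\tilde f_j-u\|_2+\tau J(u)\le N_j$. Then $J(u)\le1$, and Lemma A.1 gives $\|\tilde f_j-u\|_n=O_P(\rho)$. Moreover,

$$\mu_jJ(u)\le\frac{\lambda_2N_j^{1-\gamma}}{\tau}\le\frac{\lambda_2\varphi^{1-\gamma}}{\tau}=\frac{\rho^2U\varphi}{\tau}\le\rho^2.$$

Lemma A.3 gives the uniform rate $\rho$.

*Step 3: selection for $\gamma>\gamma_L$.* The conditions of Lemma A.4 on $\kappa_j$ follow as before from (A.10)–(A.13), since $a_S\ge a_L$. Condition (i) for $\mu_j$ follows from Step 2.

For $j\in I_N$, (A.15) gives $\mu_j=O_P(n^{-2}\rho^{-3}\log n)$. This is $o_P(n^{-7/8})$ because $a_S<3/8$. For $j\notin I_N$, (A.12), (A.14), and (A.15) give $N_j=O_P(\varphi)$. Hence $1/\mu_j=O_P(n^{1/2}/\log n)=o_P(1/\omega)$. Lemma A.4 completes the proof. ∎

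**Proof of Proposition 1.** By Lemma A.2, $\|\tilde g-g_0\|_2=o_P(\rho)$ and $J(\tilde g)=O_P(1)$ uniformly. Form $g^\circ$ from $\tilde g$ by replacing $\tilde g_j$ with zero if $\kappa_j=\infty$, and with its $L_2$ projection on $k_1$ if only $\mu_j=\infty$. Since $n^2\rho^5\to\infty$, Lemma A.3 gives the rate.

Fix $g_0$. With probability tending to one, $\mu_j=\infty$ for $j\notin I_N$ and $\kappa_j=\infty$ for $j\in I_O$. The first paragraph of the proof of Lemma A.4 shows that no effect is missed. ∎
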